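\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{probl}{Problem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{Least growth exponent of the feedback gain\\ in transport to a singular covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciccone, Chen, Georgiou and Pavon steer a linear stochastic system to a singular covariance at time $T$ by a feedback whose gain diverges. We determine how far the exponent of this divergence can be lowered. The system is controllable, its coefficients are analytic, and control and noise share an input matrix of full column rank at $T$. The known gain has order $(T-t)^{-r}$, where $r$ is the largest relative degree of the outputs that must vanish at $T$. For $r\ge2$ we prove that no globally Lipschitz state feedback reaches the covariance with an exponent below $r-\frac12$, and that every larger exponent is attained. Linear feedback gains this half power if and only if the vanishing outputs do not all have the same relative degree. In that case we also find the exact trade-off between the exponents of gain and energy. In the other case linear feedback cannot go below $r$, and the half power is gained by a nonlinear feedback that matches the terminal mean and covariance exactly and the Gaussian law approximately. Every such improvement leaves the reciprocal class of the uncontrolled evolution.
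\end{abstract}

\section{Introduction}
A controllable linear system with noise in its input channels can be steered between any two positive definite covariances by a bounded feedback gain \cite{CGP}; see \cite{LT} for more general systems. Singular covariances are harder to reach. The bridge to a single point was realized by feedback in \cite{CG}. Ciccone, Chen, Georgiou and Pavon \cite{CCGP} then obtained a closed-form feedback between arbitrary degenerate Gaussian marginals, as a limit of Schr\"odinger bridges. We call it the \emph{bridge feedback}. They point out that all competing controls have infinite energy, and leave open how these should be compared. One natural measure is the rate at which the gain diverges at the final time.

That some singularity is unavoidable has been noted before, see e.g.\ \cite{MTP}. Scalar drifts that pin a Brownian motion without producing its bridge are studied in \cite{BK,Li,HR}, and guiding drifts for hypoelliptic bridges in \cite{BMS}. Diverging gains are also the basis of deterministic prescribed-time control \cite{SWHK}, where their necessity is examined in \cite{Sha} and the limits imposed by gain constraints in \cite{ACVC}. We are not aware of an earlier determination of the least rate for a diffusion with degenerate noise.

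Here we find its exponent, for analytic controllable systems (Assumption \ref{ass}) and memoryless feedback whose gain is its Lipschitz constant in the state. Let $\underline r$ and $r$ be the least and the largest relative degree of the outputs that have zero variance under the target. The bridge feedback has gain of order $(T-t)^{-r}$. The infimum of the exponents with which the target covariance can be reached turns out to be
\begin{equation}\label{answer}
\gamma^*=\max\{1,\,r-\tfrac12\}\quad\text{in general},\qquad
\gamma^*_{\rm lin}=\begin{cases} r-\frac12,&\underline r<r,\\ r,&\underline r=r,\end{cases}\quad\text{for linear feedback}.
\end{equation}
For $r\ge2$, therefore, the result of \cite{CCGP} can be improved by exactly half a power. Moreover, a more singular target may need less linear gain than a less singular one, and nonlinear feedback may be strictly better than linear feedback at assigning a covariance.

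The general lower bound is a Cram\'er--Rao inequality in the form of \cite{CR}, derived through a Girsanov perturbation as in \cite{Bis}. The constructions use the state to carry information from one time to a later one. This idea, and the advantage of quantization for that purpose, go back to Witsenhausen's counterexample \cite{Wit,MS}. We also borrow from generalized sample-and-hold control \cite{Kab} and from flashing ratchets \cite{Rei}.

Section \ref{sec:particle} explains the mechanism on an inertial particle. Section \ref{sec:review} collects what we need from \cite{CGP,CCGP}, and Section \ref{sec:problem} poses the problem. The lower bounds and the constructions are in Section \ref{sec:main}. Section \ref{sec:example} gives an explicit feedback, and Section \ref{sec:end} lists what remains open. Three supporting proofs are placed in the Appendix.

\section{The Inertial Particle}\label{sec:particle}
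Throughout, $\tau:=T-t$ is the time to go. Consider
\begin{equation}\label{particle}
dx=v\,dt,\qquad dv=u\,dt+dW_t .
\end{equation}
The bridge to $x(T)=v(T)=0$ is generated by $u=-6x/\tau^2-4v/\tau$ \cite{CG}. For three singular targets, \eqref{answer} gives the following exponents.
\begin{center}
\begin{tabular}{l|ccc}
zero variance at $T$ & bridge feedback & $\gamma^*_{\rm lin}$ & $\gamma^*$\\ \hline
$v$ only (the example in \cite{CCGP}) & $1$ & $1$ & $1$\\
$x$ only & $2$ & $2$ & $3/2$\\
$x$ and $v$ & $2$ & $3/2$ & $3/2$
\end{tabular}
\end{center}
The reason is, informally, as follows. A gain $\kappa$ writes the position into the noisy velocity at an information rate $\kappa^2$, so the variance of $x$ is at least of order $1/\int_0^t\kappa^2$. A particle of bounded speed that arrives on time has $x=O(\tau)$. Hence $\kappa$ must reach the order $\tau^{-3/2}$.

To approach this order, one repeatedly damps the velocity, writes a faint copy of the position into it, and amplifies that copy. If the velocity must keep a positive variance, linear feedback cannot clear it for this use. Nonlinear feedback can still use the offset of the velocity from a fine grid.

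\section{Review of Previous Results}\label{sec:review}
Consider the $\R^n$-valued process
\begin{equation}\label{sys}
d\zeta_t=A(t)\zeta_t\,dt+B(t)\,dU_t,\qquad dU_t:=u\,dt+dW_t,
\end{equation}
where $W$ is a standard $m$-dimensional Wiener process and $\zeta_0\sim N(0,\Sigma_0)$ is independent of $W$. Let $\Phi$ be the transition matrix of $A$, and let $M(t_1,t_0):=\int_{t_0}^{t_1}\Phi(t_1,t)BB'\Phi(t_1,t)'dt$.

\begin{assume}\label{ass}
$A$ and $B$ are real analytic on $[0,T]$, $M(T,0)\succ0$, and $B(T)$ has full column rank.
\end{assume}

This assumption stands throughout. By analyticity it implies $M(t_1,t_0)\succ0$ whenever $t_0<t_1$, which is the hypothesis of the next two results.

\begin{propo}[\cite{CGP}]\label{prop:cgp}
On any subinterval of $[0,T]$, a linear feedback with continuous gain steers \eqref{sys} between any two centered Gaussian laws with positive definite covariances.
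\end{propo}

An initial interval without control makes the covariance positive definite. So for any $\Sigma_0\succeq0$ and $t_1\in(0,T)$, a bounded linear gain on $[0,t_1]$ gives $\zeta_{t_1}$ any nondegenerate centered Gaussian law.

\begin{propo}[{\cite[Propositions 3, 4, 6, Theorem 2 and its proof]{CCGP}}]\label{prop:ccgp}
Let $\Sigma_0,\Sigma_T\succeq0$ be singular. There are solutions $Q(t)^{-1}$ on $[0,T)$ and $P(t)^{-1}$ on $(0,T]$ of two Riccati equations such that, under $u=-B'Q^{-1}\zeta_t$, the covariance satisfies $\Sigma(t)^{-1}=P(t)^{-1}+Q(t)^{-1}$ on $(0,T)$ and $\Sigma(t)\to\Sigma_T$. The controlled process belongs to the reciprocal class of the uncontrolled one, that is, the two have the same bridges.
\end{propo}

\section{Problem statement}\label{sec:problem}
Fix any $\Sigma_0\succeq0$ and a singular $\Sigma_T\succeq0$, with null space $\cN_T$ and range $\cR_T$. Limits in $t$ are taken as $t\nearrow T$.

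\begin{defi}
A \emph{feedback} is a Borel function $u(t,x)$, globally Lipschitz in $x$ with least constant $\kappa(t)$, such that $\kappa$ and $u(\cdot,0)$ are locally bounded on $[0,T)$. We call $\kappa$ its \emph{gain}. The feedback \emph{steers} to $\Sigma_T$ if the solution of \eqref{sys} with $u=u(t,\zeta_t)$ satisfies $\E\zeta_t\to0$ and $\E\zeta_t\zeta_t'\to\Sigma_T$. Its energy up to time $t$ is $J(t):=\E\int_0^t|u|^2$.
\end{defi}

For a linear feedback $u=K(t)x$ we have $\kappa=\|K\|$, and steering means convergence in distribution to $N(0,\Sigma_T)$, as in \cite[Problem 2]{CCGP}. We do not prescribe the reciprocal class; see Remark \ref{rem:recip}.

\begin{probl}\label{problem}
Find the infimum $\gamma^*$ of those $\gamma$ for which some feedback steers to $\Sigma_T$ with $\kappa=O(\tau^{-\gamma})$. Find the corresponding infimum $\gamma^*_{\rm lin}$ over linear feedbacks.
\end{probl}

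For $c\neq0$, define the \emph{order} $r(c)\ge1$ by requiring that $c'\Phi(T,t)B(t)$ have a zero of multiplicity $r(c)-1$ at $t=T$. It is finite by Assumption \ref{ass}. For constant coefficients it is the relative degree of the output $c'\zeta$. Put
\[
\underline r:=\min_{0\ne c\in\cN_T}r(c),\qquad r:=\max_{0\ne c\in\cN_T}r(c).
\]
We call the target \emph{transversal} if $\cR_T\cap\operatorname{range}B(T)=\{0\}$. For instance, $\Sigma_T=0$ is transversal.

\section{Main Results}\label{sec:main}
The sets $\{0\}\cup\{c\in\cN_T:r(c)\ge j\}$ are nested subspaces. Choose a basis $c_1,\dots,c_k$ of $\cN_T$ adapted to them, with orders $\underline r=r_1\le\dots\le r_k=r$. Let $C_\cN$ have rows $c_i'$, and let the rows of $C_\cR$ be an orthonormal basis of $\cR_T$. Define
\[
y:=C_\cN\Phi(T,t)\zeta_t,\qquad \xi:=C_\cR\Phi(T,t)\zeta_t,\qquad \Lambda_T:=C_\cR\Sigma_TC_\cR'\succ0 ,
\]
the last two being absent if $\Sigma_T=0$. Then
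\begin{equation}\label{yxi}
dy_i=\tau^{r_i-1}F_i\,dU,\qquad d\xi=G\,dU,
\end{equation}
where $G$ and the matrix $F$ with rows $F_i$ are analytic in $\tau$. A superscript $0$ denotes the value at $\tau=0$. By the choice of basis,
\begin{equation}\label{indep}
\text{the rows $F_i^0$ that share a common order are linearly independent.}
\end{equation}
A centered process is steered to $\Sigma_T$ exactly when $\E|y|^2\to0$ and $\E\xi\xi'\to\Lambda_T$. Since $\ker C_\cN=\cR_T$, the target is transversal exactly when $C_\cN B(T)$ is injective, that is, when the rows $F^0_i$ of order one form an invertible $m\times m$ matrix.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\dagger$ for the pseudoinverse, and $C$ for constants that may change from line to line. The first result, proved in the Appendix, is our benchmark.

\begin{propo}\label{prop:bridge}
For the bridge feedback, $\tau^r\kappa(t)$ has a finite positive limit. For every $\Sigma_0\succeq0$, some linear feedback with this property steers to $\Sigma_T$.
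\end{propo}

The lower bound rests on two opposing estimates for $y$.

\begin{lemma}\label{lem:cr}
For each $c\ne0$ there is $\alpha>0$ such that, under every feedback,
\[
\Var\big(c'\Phi(T,t)\zeta_t\big)\ge\alpha\Big(1+\int_0^t\kappa^2\Big)^{-1},\qquad T/2\le t<T .
\]
\end{lemma}
\begin{proof}
Let $\nu(t):=B(t)'\Phi(T,t)'c$, and let $\bar x$ solve $d\bar x/dt=A\bar x+B\nu$ with $\bar x(0)=0$. Then $c'\Phi(T,t)\bar x(t)=\int_0^t|\nu|^2=:\mu(t)$, and $\mu(t)\ge\mu(T/2)>0$ for $t\ge T/2$. The process $\zeta+\varepsilon\bar x$ solves the closed-loop equation with $dW$ replaced by $dW+a\,dt$, where
\[
a=\varepsilon\nu+u(t,\zeta)-u(t,\zeta+\varepsilon\bar x),\qquad |a|\le|\varepsilon|\,(|\nu|+\kappa|\bar x|).
\]
Fix $t$, and put $I:=\int_0^t(|\nu|+\kappa|\bar x|)^2$ and $Z:=\exp(-\int_0^ta'dW-\frac12\int_0^t|a|^2)$. Since $a$ is bounded on $[0,t]$, we have $\E Z=1$ and $\E Z^2\le e^{\varepsilon^2I}$. By Girsanov's theorem and uniqueness in law, $\zeta+\varepsilon\bar x$ has under $Z\,d\mathbb P$ the law that $\zeta$ has under $\mathbb P$. For $X:=c'\Phi(T,t)\zeta_t$ this gives $\E[Z(X+\varepsilon\mu(t))]=\E X$. Hence
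\[
\varepsilon^2\mu(t)^2=\big(\E[(Z-1)(X-\E X)]\big)^2\le(e^{\varepsilon^2I}-1)\Var X .
\]
Divide by $\varepsilon^2$, let $\varepsilon\to0$, and use $I\le C(1+\int_0^t\kappa^2)$.
\end{proof}

\begin{lemma}\label{lem:rate}
If a feedback steers to $\Sigma_T$ and $r_i\ge2$, then $\|y_i(t)\|_2=O(\tau^{r_i-1})$. For a transversal target, $O$ can be replaced by $o$.
\end{lemma}
\begin{proof}
Let $B^+$ be a smooth left inverse of $B$ near $T$. From $dU=B^+(d\zeta-A\zeta\,dt)$ we get
\[
U_{t'}-U_t=\big[B^+\zeta\big]_t^{t'}-\int_t^{t'}\Big(\frac{dB^+}{d\sigma}+B^+A\Big)\zeta_\sigma\,d\sigma .
\]
So $\epsilon(t):=\sup_{t\le t'<T}\|U_{t'}-U_t\|_2$ is bounded near $T$. For a transversal target we may take $B^+=(C_\cN B)^\dagger C_\cN$. Then $\|B^+\zeta\|_2\to0$, and so $\epsilon(t)\to0$. With $f:=\tau^{r_i-1}F_i$, integration by parts in \eqref{yxi} yields
\[
y_i(t')-y_i(t)=f(t')(U_{t'}-U_t)-\int_t^{t'}\frac{df}{d\sigma}\,(U_\sigma-U_t)\,d\sigma .
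\]
As $t'\nearrow T$, both $f(t')$ and $\|y_i(t')\|_2$ tend to zero. Since $df/dt=O(\tau^{r_i-2})$, we obtain $\|y_i(t)\|_2\le C\tau^{r_i-1}\epsilon(t)$.
\end{proof}

\begin{thm}\label{thm:lower}
Let a feedback, linear or not, steer to $\Sigma_T$.
\begin{enumerate}
\item[i)] $\int_0^T\kappa=\infty$.
\item[ii)] If $r\ge2$, then $\liminf\tau^{2r-2}\int_0^t\kappa^2>0$, and hence $\limsup\tau^{r-1/2}\kappa(t)>0$. If in addition the target is transversal, both limits are infinite.
\item[iii)] If $r\ge2$ and $\kappa=O(\tau^{-\gamma})$ with $r-\frac12\le\gamma<r$, then $\limsup\tau^{2(r-\gamma)}J(t)>0$.
\end{enumerate}
\end{thm}
\begin{proof}
i) Suppose $\int_0^T\kappa<\infty$. Given the increments of $W$ after $T/2$, the map $\zeta_{T/2}\mapsto\zeta_t$ has an inverse whose Lipschitz constant is bounded by a deterministic $C$, uniformly in $t<T$. The law of $\zeta_{T/2}$ is absolutely continuous, by Girsanov's theorem. Therefore $\mathbb P(\zeta_t\in S)$ is small, uniformly in $t\ge T/2$, whenever $S$ has small volume. But steering puts probability at least $\frac12$, for $t$ near $T$, on every neighborhood of a fixed compact subset of the proper subspace $\cR_T$. This is a contradiction.

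ii) Apply Lemmas \ref{lem:cr} and \ref{lem:rate} to $y_k$.

iii) Lemma \ref{lem:cr} gives $\liminf\tau^{1/2-\gamma}\|y_k(t)\|_2>0$. Integrate \eqref{yxi} from $t$ to $T$, cutting at the times $T-2^{-j}\tau$. The Cauchy--Schwarz inequality and the It\^o isometry give
\[
\|y_k(t)\|_2\le C\tau^{r-1/2}+C\sum_{j\ge0}(2^{-j}\tau)^{r-1/2}J(T-2^{-j-1}\tau)^{1/2}.
\]
If $J=o(\tau^{-2(r-\gamma)})$, the right side is $o(\tau^{\gamma-1/2})$, which is impossible.
\end{proof}

\begin{rem}\label{rem:recip}
Within the reciprocal class of the uncontrolled evolution, the exponent $r$ cannot be lowered. A process in that class with our end-point covariances can be realized with $dU=d\tilde W+B'\Phi(T,t)'\vartheta\,dt$. Here $\tilde W$ is a Wiener process independent of $(\zeta_0,\zeta_T)$, and $\vartheta=M(T,0)^{-1}(\zeta_T-\Phi(T,0)\zeta_0-\int_0^T\Phi(T,t)B\,d\tilde W)\in L^2$. Thus $\|y_k\|_2=O(\tau^{r-1/2})$, and Lemma \ref{lem:cr} excludes $\kappa=o(\tau^{-r})$.
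\end{rem}

For the remaining results we use the time $s:=\log(1/\tau)$, and a dot denotes $d/ds$. Put $z_i:=\tau^{1-r_i}y_i$, $w:=\tau u$ and $D:=\diag(r_i-1)$. Then, for a standard Wiener process $\beta$,
\begin{equation}\label{scaled}
dz=Dz\,ds+F\,dU,\qquad d\xi=G\,dU,\qquad dU=w\,ds+e^{-s/2}d\beta .
\end{equation}
The $s$-derivatives of any analytic function of $\tau$ are $O(e^{-s})$.

Suppose that $\underline r=r\ge2$. Then $C_\cN B(T)=0$, so $G^0$ is injective, and $F^0$ has full row rank by \eqref{indep}. For large $s$ define
\begin{equation}\label{pv}
\rho:=r-1,\quad L:=FG^\dagger,\quad \tilde L:=L-\dot L/\rho,\quad p:=z-L\xi,\quad v:=\tilde L\xi .
\end{equation}
Since $LG=F$, neither the control nor the noise acts directly on $p$, and $\dot p=\rho(p+v)$.

\begin{thm}\label{thm:linlower}
If $\underline r=r\ge2$, every linear feedback that steers to $\Sigma_T$ satisfies $\limsup\tau^r\kappa(t)>0$.
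\end{thm}
\begin{proof}
Write $w=K_1p+K_2\xi$, so that $\|K_1\|\le C\tau^r\kappa$. Let $S$ be the covariance of $(p,\xi)$ and $\Lambda$ that of $\xi$. For large $s$, the matrix $S$ is positive definite by Lemma \ref{lem:cr} and bounded by Lemma \ref{lem:rate}. Also $\Lambda\to\Lambda_T\succ0$. The covariance equations give
\begin{align*}
\tfrac{d}{ds}\log\det S&\ge2k\rho+2\trace(GK_2),\\
\tfrac{d}{ds}\log\det\Lambda&=2\trace(GK_2)+2\trace(\Lambda^{-1}GK_1\E p\xi')+e^{-s}\trace(\Lambda^{-1}GG').
\end{align*}
Subtraction removes $K_2$ and leaves
\[
\tfrac{d}{ds}\log(\det S/\det\Lambda)\ge2k\rho-C\tau^r\kappa-Ce^{-s}.
\]
If $\tau^r\kappa\to0$, the bounded ratio $\det S/\det\Lambda$ would tend to infinity.
\end{proof}

We turn to the constructions. When $\underline r<r$, the coordinate $z_1$ can play the part of the velocity in Section \ref{sec:particle}.

\begin{thm}\label{thm:lin}
Let $\underline r<r$. Let $\omega(s)\to\infty$ be smooth, with $0\le\dot\omega/\omega\le\theta$ for large $s$ and a constant $\theta<\frac12$. Assume that $\int^\infty\omega^{-2}ds<\infty$ or that the target is transversal. Then there is a linear feedback under which $\zeta_t$ converges in mean square to a vector with law $N(0,\Sigma_T)$, and
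\[
\kappa(t)=O\big(\omega(s)\,\tau^{-(r-1/2)}\big),\qquad J(t)=O\big(\omega(s)^{-2}\tau^{-1}\big).
\]
\end{thm}
\begin{proof}
\emph{Step 1: coordinates.} Let $\hat z$ and $\hat F$ be $z$ and $F$ without their first rows, and write $D=\diag(\rho_1,\hat D)$. For large $s$ put
\[
g:=F_1'/|F_1|^2,\quad \Pi:=I-gF_1,\quad E:=\hat F\Pi,\quad h:=(\hat D-\rho_1I)\hat Fg-\tfrac{d}{ds}(\hat Fg).
\]
Then $F_1g=1$, $F_1\Pi=0$, $\Pi g=0$ and $\Pi^2=\Pi$. By \eqref{scaled}, the vector $\pi:=\hat z-\hat Fgz_1$ satisfies
\[
d\pi=(\hat D\pi+hz_1)\,ds+E\,dU .
\]

\emph{Step 2: the feedback.} Take smooth, nonnegative, nonzero, $1$-periodic functions $\chi$ and $\phi$, supported modulo $1$ in $(0,\frac12)$ and $(\frac12,1)$ respectively, with $\int_0^1\chi=1$. Set
\[
\eta:=\omega e^{-s/2},\qquad \psi:=\eta+\phi,\qquad q:=z_1/\psi .
\]
Note that $\eta\to0$, that $\dot\psi$ is bounded, and that $\eta\chi/\psi=\chi$. For $j\le s<j+1$, with $j$ an integer, apply
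\begin{equation}\label{law}
w=g\Big[\Big(\frac{\dot\psi}{\psi}-\rho_1-\lambda\chi\Big)z_1+\lambda\eta\chi\,\ell_j'e^{-\hat D(s-j)}\pi\Big]+\phi\,q\,\Pi\mu_j .
\end{equation}
The constant $\lambda>0$ and the periodic sequences $\ell_j\in\R^{k-1}$, $\mu_j\in\R^m$ are chosen in Step 3. The coefficient of $z_1$ in \eqref{law} is $O(1/\eta)$ and that of $\pi$ is $O(\eta)$. As $\underline r\le r-1$,
\[
\kappa\le C(\eta^{-1}\tau^{-\underline r}+\eta\tau^{-r})\le C\omega\tau^{1/2-r}.
\]
In terms of $X:=(q,\pi)$ we have $w=\mathcal K(s)X$ with $\mathcal K$ bounded, and the closed loop is
\begin{equation}\label{closed}
\begin{aligned}
dq&=-\lambda\chi\,\big(q-\ell_j'e^{-\hat D(s-j)}\pi\big)ds+\psi^{-1}e^{-s/2}F_1\,d\beta,\\
d\pi&=\big(\hat D\pi+(\psi h+\phi E\mu_j)q\big)ds+e^{-s/2}E\,d\beta .
\end{aligned}
\end{equation}
Its diffusion matrix $\mathcal B(s)$ is $O(1/\omega)$.

\emph{Step 3: stability.} The drift matrix of \eqref{closed} differs by $o(1)$ from that of the periodic system
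\begin{equation}\label{limit}
\dot q=-\lambda\chi\,\big(q-\ell_j'e^{-\hat D(s-j)}\pi\big),\qquad \dot\pi=\hat D\pi+\phi\,(h^0+E^0\mu_j)\,q .
\end{equation}
By Lemma \ref{lem:periodic} in the Appendix, we can choose $\lambda,\ell_j,\mu_j$ so that \eqref{limit} is exponentially stable with a rate greater than $1$. By Gronwall's inequality, there is $s_0$ such that the transition matrix of \eqref{closed} satisfies $\|\Xi(s,\sigma)\|\le Ce^{-(s-\sigma)}$ for $s\ge\sigma\ge s_0$.

Switch on \eqref{law} at a time $s_1\ge s_0$. Then
\[
X(s)=\Xi(s,s_1)X(s_1)+\int_{s_1}^s\Xi(s,\sigma)\mathcal B(\sigma)\,d\beta_\sigma .
\]
Since $\omega(\sigma)\ge\omega(s)e^{-(s-\sigma)/2}$, the integral has $L^2$ norm at most $C/\omega(s)$, with $C$ independent of $s_1$. Thus $\|X\|_2=O(1/\omega)$, so $z$ and $y$ tend to zero in mean square. Moreover,
\[
J(t)=O(1)+\int_{s_1}^se^\sigma\,\E|w|^2d\sigma=O(e^s\omega^{-2}),
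\]
because $e^s\omega^{-2}$ has logarithmic derivative at least $1-2\theta>0$.

\emph{Step 4: the terminal law.} We claim that $\xi$ converges in mean square to
\begin{equation}\label{xiinf}
\xi(\infty)=\xi(s_1)+\mathcal H X(s_1)+\Upsilon .
\end{equation}
Here $\mathcal H$ is deterministic and $\Upsilon$ is a Wiener integral over $[s_1,\infty)$. Neither depends on the state at time $s_1$, and $\|\Upsilon\|_2\to0$ as $s_1\to\infty$.

Suppose first that $\int^\infty\omega^{-2}<\infty$. Insert the formula for $X$ in $d\xi=G\mathcal KX\,ds+e^{-s/2}G\,d\beta$. The coefficient of $X(s_1)$ converges, and the noise contributes
\[
\int_{s_1}^s\Big\{\Big[\int_\sigma^sG(\sigma')\mathcal K(\sigma')\Xi(\sigma',\sigma)\,d\sigma'\Big]\mathcal B(\sigma)+e^{-\sigma/2}G(\sigma)\Big\}d\beta_\sigma .
\]
The square bracket is uniformly bounded and converges as $s\to\infty$, so the claim follows by dominated convergence.

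Suppose instead that the target is transversal. Let $z^{(1)}$ and $F^{(1)}$ collect the rows of order one. Then $d\xi=\Theta\,dz^{(1)}$ with $\Theta:=G(F^{(1)})^{-1}$, and
\[
\xi(s)=\xi(s_1)+\big[\Theta z^{(1)}\big]_{s_1}^s-\int_{s_1}^s\dot\Theta z^{(1)}d\sigma .
\]
The claim follows from $|z|\le C|X|$, Step 3 and $\dot\Theta=O(e^{-s})$.

Now fix $s_1$ so large that $\E\Upsilon\Upsilon'\prec\Lambda_T$. At that time $(X,\xi)$ is an invertible linear function of the state. By Proposition \ref{prop:cgp}, a bounded linear gain before the switch makes $X(s_1)\sim N(0,I)$ and $\xi(s_1)+\mathcal HX(s_1)\sim N(0,\Lambda_T-\E\Upsilon\Upsilon')$ independent. Then \eqref{xiinf} has law $N(0,\Lambda_T)$.
\end{proof}

It remains to show that Theorem \ref{thm:linlower} fails without linearity. We use a deterministic lemma, proved in the Appendix. Its function $b$ is a triangular wave in $v$ whose sign flips rapidly in time. This turns a very weak force into a steady motion in the direction of that force.

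\begin{lemma}\label{lem:ratchet}
Let $\rho>0$, $0<\theta<\frac12$ and $\eta:=e^{(\theta-1/2)s}$. There are constants $s_0,C$ and a Borel function $b(s,v)$, odd and $2s^3$-Lipschitz in $v\in\R$, with the following property. Let $s_1\ge s_0$ and $Y\ge2$, and let $N$ be continuous with $|N(s)|\le Ye^{(\theta-1)s/2}$. Let the scalars $p,v$ solve
\[
\dot p=\rho(p+v),\qquad dv=\big(b(s,v)-\eta(p+v)\big)ds+dN,\qquad s\ge s_1,
\]
with $|v(s_1)|\le Y$ and $|p(s_1)+v(s_1)|\le Ye^{-s_1}$. Put $\bar Y:=\exp(C(s_1+\log Y)^4)$. Then:
\begin{enumerate}
\item[a)] $|p|+|v|\le\bar Y$, the limit $v(\infty)$ exists, and $|v(s)-v(\infty)|\le\bar Y/s$;
\item[b)] if $Y\le e^{\theta s_1/4}$, then $|v(s)-v(s_1)|\le CY/s_1$ for all $s\ge s_1$.
\end{enumerate}
\end{lemma}

\begin{thm}\label{thm:nonlin}
Let $\underline r=r\ge2$ and $\gamma>r-\frac12$. There is a feedback with $\kappa=O(\tau^{-\gamma})$ under which $\zeta_t$ converges in mean square to a vector with mean zero and covariance $\Sigma_T$. The law of this vector can be made arbitrarily close to $N(0,\Sigma_T)$ in the quadratic Wasserstein distance.
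\end{thm}
\begin{proof}
We may assume that $\theta:=\gamma-r+\frac12<\frac12$. Use the coordinates \eqref{pv}. The matrix $\tilde F:=\tilde LG=F+O(e^{-s})$ has full row rank for large $s$. From a time $s_1$ on, apply
\[
w=\tilde F^\dagger\big(\tilde w-\dot{\tilde L}\xi\big),\qquad \tilde w_i:=b(s,v_i)-\eta\,(p_i+v_i),\quad i=1,\dots,k,
\]
with $b$ and $\eta$ from Lemma \ref{lem:ratchet}. The gain is $O(s^3\tau^{-1}+\eta\tau^{-r})=O(\tau^{-\gamma})$. We get $dv=\tilde w\,ds+dN$, where $N(s):=-\int_s^\infty e^{-\sigma/2}\tilde F\,d\beta$. So each pair $(p_i,v_i)$ solves the system of the lemma, path by path.

Let $\Lambda$ range over a closed ball $\mathbb B$ of positive definite matrices centered at $\Lambda_T$. The pair $(\xi,p+v)$ is an invertible linear function of the state. By Proposition \ref{prop:cgp} we can therefore arrange that
\[
\xi(s_1)=\Lambda^{1/2}\vartheta_1,\qquad (p+v)(s_1)=e^{-s_1}\vartheta_2,
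\]
with $\vartheta_1,\vartheta_2$ independent standard normal vectors. To compare different $\Lambda$, we realize all these solutions with the same $\vartheta_1,\vartheta_2,\beta$. The lemma applies to all of them with
\[
Y:=2+C|\vartheta_1|+|\vartheta_2|+\sup_{s\ge s_1}e^{(1-\theta)s/2}|N(s)| .
\]
The supremum is finite by the law of the iterated logarithm, and it is nonincreasing in $s_1$. By Fernique's theorem, $Y$ has Gaussian tails uniformly in $s_1$. Hence $\|\bar Y\|_4\le e^{Cs_1^4}$, and
\[
\sup_{s\ge s_1}\|v(s)-v(s_1)\|_2\le C/s_1+Ce^{Cs_1^4}\,\mathbb P\big(Y>e^{\theta s_1/4}\big)^{1/4}\longrightarrow0\qquad(s_1\to\infty).
\]
For fixed $s_1$, part a) shows that $p$ is bounded in $L^2$ and that $v$ converges in $L^2$, uniformly in $\Lambda$.

In the equation for $\bar\xi:=\xi-G\tilde F^\dagger v$, the term $\tilde w$ cancels. What remains is a drift that is linear in $(\bar\xi,v)$ with coefficients $O(e^{-s})$, and a diffusion matrix $O(e^{-s/2})$. Gronwall's inequality gives $\|\bar\xi(s')-\bar\xi(s)\|_2\le Ce^{-s/2}$ for $s'\ge s\ge s_1$. Consequently $\xi$ converges in $L^2$, and $\|\xi(\infty)-\xi(s_1)\|_2\to0$ as $s_1\to\infty$, both uniformly in $\Lambda$. Also $y=\tau^\rho(p+L\xi)\to0$ in $L^2$.

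The map $\mathcal T(\Lambda):=\E\,\xi(\infty)\xi(\infty)'$ is continuous, being a uniform limit of continuous maps. For large $s_1$, the map $\Lambda\mapsto\Lambda_T+\Lambda-\mathcal T(\Lambda)$ sends $\mathbb B$ into itself. Brouwer's theorem provides $\Lambda$ with $\mathcal T(\Lambda)=\Lambda_T$. The mean is zero because the feedback is odd. The last assertion follows by taking $\mathbb B$ small and $s_1$ large.
\end{proof}

We can now answer Problem \ref{problem}.

\begin{cor}
Under Assumption \ref{ass}, the exponents are given by \eqref{answer}. Moreover:
\begin{enumerate}
\item[i)] If $\underline r<r$, a linear feedback steers to $\Sigma_T$ with $\kappa=O(\tau^{-(r-1/2)}\log(1/\tau))$.
\item[ii)] Let the target be transversal with $r\ge2$, and let $\omega>0$ be nondecreasing. Steering with $\kappa=O(\omega(s)\tau^{-(r-1/2)})$ is possible if and only if $\omega\to\infty$, and it is then possible by linear feedback.
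\item[iii)] Let $\underline r<r$ and $r-\frac12<\gamma<r$. Among the steering feedbacks with $\kappa=O(\tau^{-\gamma})$, a linear one has $J=O(\tau^{-2(r-\gamma)})$, and none has $J=o(\tau^{-2(r-\gamma)})$.
\end{enumerate}
\end{cor}
\begin{proof}
All lower bounds come from Theorems \ref{thm:lower} and \ref{thm:linlower}. For i) take $\omega=s$ in Theorem \ref{thm:lin}, and for iii) take $\omega=e^{(\gamma-r+1/2)s}$. In ii) we have $\underline r=1<r$, and every $\omega\to\infty$ has a smooth minorant tending to infinity with logarithmic derivative in $[0,\frac14]$. The upper bounds in \eqref{answer} follow from i), Proposition \ref{prop:bridge} and Theorem \ref{thm:nonlin}.
\end{proof}

\section{Example}\label{sec:example}
Take \eqref{particle} with $\Sigma_T=0$. In the proof of Theorem \ref{thm:lin} we then have $z_1=v$, $\pi=x/\tau$, $\rho_1=0$, $\hat D=h=1$ and $E=0$. Normalize $\phi$ by $\int_0^1e^{-s}\phi\,ds=1$, and choose $\ell_j=-1$ and $\lambda=4$. The feedback \eqref{law} becomes
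\[
u=\frac1\tau\Big(\frac{\dot\psi}{\psi}-4\chi\Big)v-4\chi\,e^{-(s-\lfloor s\rfloor)}\frac{\omega}{\tau^{3/2}}\,x,\qquad \psi=\phi+\omega\sqrt\tau .
\]
Over one period, \eqref{limit} multiplies $(q,\pi)$ by
\[
\begin{bmatrix}e^{-4}&e^{-4}-1\\ e^{-3}&e^{-3}\end{bmatrix}.
\]
This matrix has determinant $e^{-3}$ and non-real eigenvalues, so the decay rate is $\frac32>1$. The feedback thus brings the particle to rest at the origin, with $\|v\|_2=O(1/\omega)$ and $\|x\|_2=O(\tau/\omega)$. Its gain is $O(\omega\tau^{-3/2})$, where $\omega$ may diverge arbitrarily slowly, against $6\tau^{-2}$ for the bridge. By Theorem \ref{thm:lower}, no feedback with gain $O(\tau^{-3/2})$ steers to this target.

\section{Concluding remarks and future directions}\label{sec:end}
Under Assumption \ref{ass}, the gain exponent of the bridge feedback of \cite{CCGP} is optimal when $r=1$. It is also optimal within the reciprocal class, and among linear feedbacks when $\underline r=r$. Among all globally Lipschitz state feedbacks it exceeds the infimum by exactly one half when $r\ge2$, and any reduction of the exponent forces polynomial growth of the energy along a sequence of times.

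Three points remain open. First, Theorem \ref{thm:nonlin} assigns the mean and covariance exactly, and we do not know whether the terminal law can be made exactly Gaussian with the same exponent. Second, we have settled the borderline $\kappa=O(\tau^{-(r-1/2)})$ for general feedback only when the target is transversal. Third, Lemma \ref{lem:cr} uses the presence of noise in every control channel, so the case of distinct channels needs another argument.

\appendix
\subsection{Proof of Proposition \ref{prop:bridge}}
Put $K_0:=B'P^{-1}$, which is continuous up to $T$. By Proposition \ref{prop:ccgp} the gain matrix is $K_0-B'\Sigma^{-1}$, so
\[
d\Sigma/dt=(A+BK_0)\Sigma+\Sigma(A+BK_0)'-BB'.
\]
If $\Psi$ is the transition matrix of $A+BK_0$, it follows that
\begin{equation}\label{back}
S(t):=\Psi(T,t)\Sigma(t)\Psi(T,t)'=\Sigma_T+\int_t^T\Psi(T,\sigma)BB'\Psi(T,\sigma)'d\sigma .
\end{equation}
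From $\Psi(T,t)=\Phi(T,t)+\int_t^T\Phi(T,\sigma)BK_0\Psi(\sigma,t)\,d\sigma$ we get $c_i'\Psi(T,t)B(t)=\tau^{r_i-1}(F_i^0+O(\tau))$. Let $R_\tau$ be the matrix with rows $\tau^{1/2-r_i}c_i'$, followed by the rows of $C_\cR$. Then
\[
\tau^{1/2}R_\tau\Psi(T,t)B\to\begin{bmatrix}F^0\\0\end{bmatrix},\qquad
R_\tau SR_\tau'\to\begin{bmatrix}H&0\\0&\Lambda_T\end{bmatrix},\qquad
H:=\int_0^1\sigma^DF^0F^{0\prime}\sigma^D\,d\sigma ,
\]
and $H\succ0$ by \eqref{indep}. Let $f_i$ be the $i$th column of $F^{0\prime}H^{-1}$. Since $B'\Sigma^{-1}=(R_\tau\Psi B)'(R_\tau SR_\tau')^{-1}R_\tau\Psi$, we obtain
\[
\tau^rB'\Sigma^{-1}\to\sum_{i:\,r_i=r}f_ic_i' .
\]
Multiplying the identity $(D+\frac12I)H+H(D+\frac12I)=F^0F^{0\prime}$ by $H^{-1}$ on both sides gives $|f_i|^2=(2r_i-1)(H^{-1})_{ii}>0$. So the limit is nonzero.

For arbitrary $\Sigma_0$, define $\Sigma(t)\succ0$ on $[T/2,T)$ by \eqref{back} with $K_0=0$. Reach $\Sigma(T/2)$ by Proposition \ref{prop:cgp}, and then apply the gain matrix $-B'\Sigma^{-1}$. The covariance follows $\Sigma(t)$, and the same computation applies. \qed

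\subsection{Stability of the periodic system}
\begin{lemma}\label{lem:periodic}
There are $\lambda>0$ and periodic sequences $\ell_j,\mu_j$ for which \eqref{limit} is exponentially stable with a rate greater than $1$.
\end{lemma}
\begin{proof}
Let $\mu_j$ cycle through $0$ and the $m$ coordinate vectors. Put $h_j:=h^0+E^0\mu_j$ and $\Gamma:=\int_0^1e^{\hat D(1-s)}\phi(s)\,ds$. On $[j,j+\frac12]$ the vector $e^{-\hat D(s-j)}\pi$ is constant, and on $[j+\frac12,j+1]$ so is $q$. The values at integer times therefore obey
\[
q_{j+1}=e^{-\lambda}q_j+(1-e^{-\lambda})\ell_j'\pi_j,\qquad \pi_{j+1}=e^{\hat D}\pi_j+\Gamma h_jq_{j+1}.
\]
Regard $q_{j+1}$ as a free input in the second equation. Over $m+1$ steps this is a time-invariant system with state matrix $e^{(m+1)\hat D}$ and input columns $e^{(m-j)\hat D}\Gamma h_j$, $0\le j\le m$.

This system is controllable. Otherwise, since $\hat D$ is real and diagonal, the Hautus test gives $a\ne0$ with $a'\hat D=\varrho a'$ and $a'h_j=0$ for all $j$. Then $a'h^0=0$ and $a'E^0=0$. With $\alpha:=a'\hat F^0g^0$, these two relations read
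\[
(\varrho-\rho_1)\alpha=0,\qquad a'\hat F^0=\alpha F_1^0 .
\]
They express a linear dependence among the rows of $F^0$ of order $\varrho+1$, contrary to \eqref{indep}.

Hence every $\pi_0$ can be brought to zero in $\bar\jmath:=(k-1)(m+1)$ steps with $\sum q_j^2\le C|\pi_0|^2$. The minimizer of $\sum_{j=1}^{\bar\jmath}q_j^2+R|\pi_{\bar\jmath}|^2$ is a linear feedback $q_{j+1}=\ell_j'\pi_j$, and it satisfies $R|\pi_{\bar\jmath}|^2\le C|\pi_0|^2$. Take the weight $R$ so large that $|\pi_{\bar\jmath}|\le e^{-2\bar\jmath}|\pi_0|$, and extend $\ell_j$ with period $\bar\jmath$.

As $\lambda\to\infty$, the monodromy matrix of \eqref{limit} tends to a matrix that does not act on $q_0$ and maps $\pi_0$ to this $\pi_{\bar\jmath}$. That limit has spectral radius at most $e^{-2\bar\jmath}$. For large finite $\lambda$ the spectral radius is therefore below $e^{-\bar\jmath}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ratchet}}
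All constants depend only on $\rho$ and $\theta$, and $s_0$ is taken large. Put $V:=3\rho+2$. For an integer $j\ge1$, let $\delta:=2Vj^{-2}$ and define the nodes $\nu_i:=\sinh(i\delta)$, $i\in\mathbb Z$. Cut $[j,j+1)$ into $j^2$ slots of equal length. During the $l$th slot set
\[
b(s,v):=(-1)^{i+l}\,2j^3\min\{v-\nu_i,\ \nu_{i+1}-v\},\qquad \nu_i\le v\le\nu_{i+1}.
\]
This function is odd and $2j^3$-Lipschitz in $v$. We repeatedly use the inequalities $e^{-|x|}\le\cosh(a+x)/\cosh a\le e^{|x|}$. They show that the cell $[\nu_i,\nu_{i+1}]$ containing $\sinh a$ has width at most $\delta e^\delta\cosh a$. So $|b|\le Cs(1+|v|)$. With $\tilde v:=v-N$, Gronwall's inequality gives
\begin{equation}\label{crude}
|p|+|v|+|\tilde v|\le Ye^{Cs^2}.
\end{equation}
Define
\[
a:=\arsinh\tilde v,\qquad \bar a:=-\arsinh p,\qquad \Delta:=a-\bar a,\qquad S:=\max\{s_1,\,4\theta^{-1}\log Y\}.
\]
For $s\ge S$ we have $|N|\le\eta e^{-\theta s/4}$.

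\emph{Step 1: $a$ moves toward $\bar a$.} We claim that if $\Delta(s)\le-s^{-2}$ throughout $[\sigma,\sigma']\subset[S,\infty)$, then
\begin{equation}\label{move}
a(\sigma')-a(\sigma)\ge(V-1)(\sigma'-\sigma)-C\sigma^{-2}.
\end{equation}
By oddness, the same bound then holds for $-a$ when $\Delta(s)\ge s^{-2}$.

Suppose first that $[\sigma,\sigma']\subset[j,j+1]$. There $-(p+\tilde v)=\sinh\bar a-\sinh a\ge\frac12s^{-2}\cosh a$, so
\[
\dot{\tilde v}-b(s,\tilde v)\ge\tfrac12\eta s^{-2}\cosh a-(2j^3+1)|N|\ge e^{-j/2}\cosh a .
\]
Thus $\tilde v$ crosses nodes only upward, and $\lfloor a/\delta\rfloor$ is nondecreasing. Assume that $\tilde v$ stays in one cell, of width $d$, during two consecutive slots. Then $d\le\cosh a$, and in one of the two slots $b\ge0$ on that cell. The length of that slot is then at most
\[
\int_{\nu_i}^{\nu_{i+1}}\frac{dx}{|b(s,x)|+e^{-j/2}d}=j^{-3}\log\big(1+j^3e^{j/2}\big)<j^{-2},
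\]
a contradiction. So $\lfloor a/\delta\rfloor$ increases in every pair of consecutive slots, which gives $a(\sigma')-a(\sigma)\ge V(\sigma'-\sigma)-3\delta$. A general interval is covered by at most $\sigma'-\sigma+2$ intervals $[j,j+1]$. Summing over them proves \eqref{move}.

\emph{Step 2: $a$ catches $\bar a$.} Let $S'$ be the first $s\ge S$ with $|\Delta(s)|\le s^{-2}$. On $[S,S')$ the sign of $\Delta$ is constant, say positive. By Step 1,
\[
a(s)\le a(S)+1-(V-1)(s-S)
\]
on this interval. Together with \eqref{crude} this gives $v\le Ye^{CS^2}$, after enlarging $C$. The equation for $p$ then gives $p\le2Ye^{CS^2}e^{\rho(s-S)}$, so $\bar a(s)\ge-C(S^2+\log Y)-\rho(s-S)$. Since $a>\bar a$ and $V-1>\rho$, we conclude that
\begin{equation}\label{catch}
S'\le S+C(S^2+\log Y)\le C(s_1+\log Y)^2 .
\end{equation}

\emph{Step 3: $a$ stays near $\bar a$.} When $s\ge S$ and $|\Delta|\le1$,
\begin{equation}\label{slow}
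|\dot{\bar a}|=\frac{\rho\,|\sinh a-\sinh\bar a+N|}{\cosh\bar a}\le\rho\,(e|\Delta|+s^{-2})\le3\rho .
\end{equation}
Consider an excursion of $|\Delta|$ above $s^{-2}$ that begins at a time $\sigma\ge S'$. As long as $|\Delta|\le1$, Step 1 and \eqref{slow} give $|\Delta(s)|\le C\sigma^{-2}-(s-\sigma)$. So $|\Delta|$ never reaches $1$, and the excursion lasts at most $C\sigma^{-2}$. Hence $|\Delta|\le Cs^{-2}$, and then $|\dot{\bar a}|\le Cs^{-2}$, for all $s\ge S'$. It follows that
\begin{equation}\label{cauchy}
|a(s')-a(s)|+|\bar a(s')-\bar a(s)|\le C/s,\qquad s'\ge s\ge S'.
\end{equation}

Part a) follows from \eqref{crude} up to time $S'$, from \eqref{cauchy} afterwards, and from \eqref{catch}. In case b) we have $S=s_1$ and $|\Delta(s_1)|\le|p(s_1)+\tilde v(s_1)|\le s_1^{-2}$. Thus $S'=s_1$, and b) follows from \eqref{cauchy} and $|\tilde v(s_1)|\le2Y$. \qed

\begin{thebibliography}{99}
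\bibitem{ACVC} O.~F. Abdel Aal, J.~Chen, J.~Viola, and Y.~Chen. Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484, 2026.
\bibitem{BK} M.~Barczy and P.~Kern. General $\alpha$-Wiener bridges. \emph{Commun. Stoch. Anal.}, 5, 2011.
\bibitem{BMS} J.~Bierkens, F.~van der Meulen, and M.~Schauer. Simulation of elliptic and hypo-elliptic conditional diffusions. \emph{Adv. Appl. Probab.}, 52, 2020.
\bibitem{Bis} J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. \emph{Z. Wahrsch. Verw. Gebiete}, 56, 1981.
\bibitem{CR} D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem{CG} Y.~Chen and T.~T. Georgiou. Stochastic bridges of linear systems. \emph{IEEE Trans. Automat. Control}, 61, 2016.
\bibitem{CGP} Y.~Chen, T.~T. Georgiou, and M.~Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. \emph{IEEE Trans. Automat. Control}, 61, 2016.
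\bibitem{CCGP} V.~Ciccone, Y.~Chen, T.~T. Georgiou, and M.~Pavon. Regularized transport between singular covariance matrices. arXiv:2006.10000, 2020.
\bibitem{HR} F.~Hildebrandt and S.~R{\oe}lly. Pinned diffusions and Markov bridges. \emph{J. Theoret. Probab.}, 33, 2020.
\bibitem{Kab} P.~T. Kabamba. Control of linear systems using generalized sampled-data hold functions. \emph{IEEE Trans. Automat. Control}, 32, 1987.
\bibitem{Li} X.-M. Li. Generalised Brownian bridges: examples. \emph{Markov Process. Related Fields}, 24, 2018.
\bibitem{LT} F.~Liu and P.~Tsiotras. Reachability and controllability analysis of the state covariance for linear stochastic systems. arXiv:2406.14740, 2024.
\bibitem{MTP} Y.~Mei, A.~Taghvaei, and A.~Pakniyat. A time-reversal control synthesis for steering the state of stochastic systems. arXiv:2504.00238, 2025.
\bibitem{MS} S.~Mitter and A.~Sahai. Information and control: Witsenhausen revisited. In \emph{Learning, Control and Hybrid Systems}. Springer, 1999.
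\bibitem{Rei} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.}, 361, 2002.
\bibitem{Sha} A.~Shakouri. On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems. \emph{Automatica}, 140, 2022.
\bibitem{SWHK} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krsti\'c. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. \emph{Automatica}, 83, 2017.
\bibitem{Wit} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6, 1968.
\end{thebibliography}
\end{document}
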